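\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Coherence requirements for quantum error correction beyond stabilizer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Superposition is one of the resources that a quantum code needs in order to protect information.
Kelly \emph{et al.} proved that a stabilizer code of distance $d$ contains a state with at least $d$ bits of coherence in any local Pauli basis.
In this article we find the order of the coherence requirement for arbitrary exact qubit codes and arbitrary product bases.
Every such code with $k\geq1$ logical qubits and distance $d\geq3$, whatever its length, contains a state with relative entropy of coherence at least $k+\log k+2(1-2^{-k})\log d-O(\log\log(kd))$.
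We then construct codes, of length $2^k\,\mathrm{poly}(k,d)$, in which no state has more coherence in the computational basis than the same expression with the factor $2$ replaced by $3$.
The least coherence needed beyond $k$ bits is therefore $\Theta(\log(kd))$ as $kd\to\infty$, and outside the stabilizer formalism the distance can be exponential in the coherence.
The gap between $2$ and $3$ remains open, but $2$ is the exact exponent if one counts the basis states that carry most of the probability.
For stabilizer codes in local Pauli bases we identify the optimal bound: it is the shortest length of a binary linear code of dimension $k$ and distance $d$.
\end{abstract}

\maketitle

\section{Introduction}
A quantum code hides information from local errors by spreading it over a superposition of many basis states.
The resource theory of coherence~\cite{BCP} measures such superpositions, and so makes it possible to ask how much of this resource a given level of protection costs.
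Kelly, Poschinger, Schmidt-Kaler, Fisher and Marino~\cite{Kelly} gave an answer for stabilizer codes.
If $P$ is an $[[N,k,d]]$ stabilizer code and $D$ is a local Pauli basis, their Theorem~3 states that
\begin{equation}\label{eq:kelly}
    C_{PD}\geq d,
\end{equation}
where $C_{PD}$ is the coherence of the most coherent code state.
They proved a companion bound on the number of measurements needed to reduce the entropy of a mixed stabilizer state, and suggested that a similar bound should hold beyond the Clifford setting.
They also named the opposite possibility, that magic could take over the role of coherence.

In this article we show that the second possibility is realized, and we determine how far it goes.
Coherence limits the distance of every code, but the limit is exponential rather than linear.

\subsection{Coherence requirements for arbitrary codes}
Let $C_{\min}(k,d)$ be the infimum of $C_{PD}$ over all qubit codes with $k$ logical qubits and distance at least $d$, of any length, and over all product bases.
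Our main result, Theorems~\ref{thm:lower} and~\ref{thm:upper}, is that for $k\geq1$ and $d\geq3$,
\begin{equation}\label{eq:main}
    \log k+2(1-2^{-k})\log d\;\lesssim\;C_{\min}(k,d)-k\;\lesssim\;\log k+3(1-2^{-k})\log d ,
\end{equation}
where $\lesssim$ hides an additive $O(\log\log(kd))$.
Logarithms are in base two.
An unprotected register already holds states with $k$ bits of coherence, so Eq.~\eqref{eq:main} is the price of the protection itself.
It fixes this price within a factor $3/2+o(1)$ as $kd\to\infty$, and within a factor $1+o(1)$ when $\log d=o(\log k)$.

Two further results complete the picture.
First, if coherence is measured by the number of basis states that carry three quarters of the probability, the requirement is $2^kd^2$ up to a factor $O(\log^2d)$ (Theorem~\ref{thm:rank}).
Second, under the original hypotheses of Eq.~\eqref{eq:kelly}, its right-hand side can be raised to the length of the shortest binary linear code of dimension $k$ and distance $d$, and no further (Theorem~\ref{thm:stab}).
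Stabilizer codes thus pay $\Theta(d\log(2+k/d))$ extra bits, where general codes pay $\Theta(\log(kd))$.

\subsection{Relation to earlier bounds}
\textbf{Overlap with product states.}
The closest later work is that of Bravyi, Lee, Li and Yoshida~\cite{BLLY} on the geometric entanglement of code states, which is a lower bound on their coherence in every product basis.
They showed that it is at least $d-1$ for stabilizer codes, and $\Omega(d)$ for codes with sparse commuting checks or with constant rate.
For arbitrary codes they obtained $(d-1)h^{-1}(k/N)$, where $h$ is the binary entropy, and Anshu and Nirkhe~\cite{AN} obtained $\Omega(d^2/N)$.
Both general bounds vanish as $N\to\infty$.
Ref.~\cite{BLLY} also shows that every code state has at least $2^{d-1}$ nonzero amplitudes, which does not bound their entropy, and that \emph{some} states of a code of large distance can be close to product states.
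Eq.~\eqref{eq:kelly} concerns the most coherent state, so a counterexample has to control \emph{all} code states.
We know of no earlier counterexample, and of no earlier lower bound on $C_{PD}$ for arbitrary codes that grows with $d$ independently of $N$.
The recent work~\cite{SK} treats a different restriction, namely channel capacities with incoherent encoders or decoders.

\textbf{Classical tools.}
Quantum codes built from distributions with disjoint supports and equal low moments appear in the work of Movassagh and Ouyang~\cite{MO}.
The relation between such distributions and polynomial approximation is developed in Ref.~\cite{BIVW}.
What is new in our construction is that the distributions have very small entropy.
The classical code used in Theorem~\ref{thm:stab}(a) is due to Cleve~\cite{Cleve}; we observe that its length equals $C_{PD}$ and that the resulting bound is attained.
Other borrowed techniques are credited where they are used.

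Section~\ref{sec:setting} fixes the definitions.
Section~\ref{sec:general} states the bounds for arbitrary codes and gives two applications, and section~\ref{sec:stab} returns to stabilizer codes.
Section~\ref{sec:discussion} discusses what remains open.
The proofs of the theorems are in the appendices.

\section{Coherence in quantum codes}\label{sec:setting}
\subsection{Relative entropy of coherence}
A \emph{local basis} $D=\{\ket{x}:x\in\{0,1\}^N\}$ is a tensor product of orthonormal single-qubit bases.
It is a \emph{local Pauli basis} if each factor is the eigenbasis of $X$, $Y$ or $Z$.
The relative entropy of coherence~\cite{BCP} is
\begin{equation}
    C(\rho,D)=S(\rho_D)-S(\rho),
\end{equation}
where $S$ is the von Neumann entropy and $\rho_D$ is the diagonal part of $\rho$.
For a pure state $\psi$ it is the Shannon entropy $H$ of the distribution $|\langle x|\psi\rangle|^2$.

\subsection{Coherence of a code space}
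We identify a code on $N$ qubits with its projector $P$, of rank $K=2^k$, where $k\geq1$ is an integer.
The code has distance at least $d$ if it satisfies the Knill--Laflamme condition~\cite{KL}
\begin{equation}\label{eq:KL}
    PEP=\frac{\operatorname{Tr}(PE)}{K}\,P
\end{equation}
for every operator $E$ acting on fewer than $d$ qubits.
Throughout, $t=\lfloor(d-1)/2\rfloor$, and implied constants are absolute unless stated otherwise.

Two numbers describe the coherence of the code:
\begin{equation}
    C_{PD}=\max_{\psi}C(\psi,D),\qquad r=C(P/K,D).
\end{equation}
The maximum is over all pure code states.
For a stabilizer code in a local Pauli basis it is attained on a stabilizer state (Theorem~\ref{thm:stab}), so our $C_{PD}$ agrees with that of Ref.~\cite{Kelly}.

Write $w(x)=\bra{x}P\ket{x}\in[0,1]$.
Measuring the state $P/K$ in the basis $D$ gives the distribution $p(x)=w(x)/K$, and $\E$ denotes expectation under $p$.
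Then
\begin{equation}\label{eq:r}
    r=H(p)-k=\E\log\frac{1}{w(x)} .
\end{equation}
The next lemma reduces lower bounds on $C_{PD}$ to lower bounds on $r$.

\begin{lemma}\label{lem:haar}
For every code and every local basis, $C_{PD}\geq k-1+r$.
\end{lemma}
\textit{Proof:}
Let $\psi$ be a Haar random code state, and let $\langle\cdot\rangle$ denote the average over $\psi$.
For each $x$, the probability $|\langle x|\psi\rangle|^2$ is distributed as $w(x)u$, where $u$ is the squared overlap of $\psi$ with a fixed code state.
Its moments are
\begin{equation}\label{eq:haar}
    \langle u\rangle=\frac1K,\qquad \langle u^2\rangle=\frac{2}{K(K+1)} .
\end{equation}
Since $\sum_xw(x)=K$, we get $\langle C(\psi,D)\rangle=r-\langle Ku\log u\rangle$.
Jensen's inequality for the probability density $Ku$ gives $-\langle Ku\log u\rangle\geq-\log\langle Ku^2\rangle=\log\frac{K+1}{2}\geq k-1$. $\square$

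\section{Coherence requirements for arbitrary codes}\label{sec:general}
\subsection{A bound for every code and every local basis}
Our first theorem needs neither a stabilizer group nor a Pauli basis, and it does not involve the number of physical qubits.

\begin{theorem}\label{thm:lower}
Let $P$ be a code with $k\geq1$ logical qubits and distance at least $d\geq3$, and let $D$ be a local basis. Then
\begin{equation}\label{eq:lower}
    C_{PD}-k+1\;\geq\;r\;\geq\;\log k+2(1-2^{-k})\log d-5\log\log(kd)-O(1).
\end{equation}
The conclusion holds even if Eq.~\eqref{eq:KL} is assumed only for operators diagonal in $D$.
\end{theorem}

The proof is in Appendices~\ref{apx:tools} and~\ref{apx:lower}.
Its starting point is that no polynomial of degree less than $d$ in the measured bits can distinguish two code states.
A Chebyshev polynomial of this degree can approximately check nearly $d^2$ bits at once, and this produces the term in $\log d$.
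The term $\log k$ has a different origin.
If most outcomes have $w(x)$ much larger than $1/k$, the covariance matrix of the bits has many large eigenvalues.
These force rare outcomes with extremely small $w(x)$, which then dominate Eq.~\eqref{eq:r}.
The last step of the proof shows that the two contributions add.

\subsection{Codes with logarithmic coherence}
The logarithms in Theorem~\ref{thm:lower} are necessary.

\begin{theorem}\label{thm:upper}
For all $k\geq1$ and $d\geq3$ there is a code $P$ with $k$ logical qubits and distance at least $d$, on $N=O(2^kd^4(k+\log d))$ qubits, such that in the computational basis $D$
\begin{equation}
    C_{PD}\leq k+\log k+3(1-2^{-k})\log d+2\log\log d+O(1).
\end{equation}
\end{theorem}

The distance here is the full quantum distance, and Eq.~\eqref{eq:KL} holds exactly.
For $k=1$, every state of the code has at most $(3/2+o(1))\log d$ bits of coherence, while Eq.~\eqref{eq:kelly} would require $d$.

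The construction is in Appendix~\ref{apx:upper}.
Before an inner repetition code is applied, almost all the probability of the $j$th logical state sits on a single excitation, spread over a block of $m$ sites that belongs to $j$.
A small admixture of strings with many excitations, of probability $O(d^2/m)$, removes all dependence on $j$ from the marginals on fewer than $d$ sites.
The admixture can be given entropy $O(d(k+\log d))$.
It therefore costs only $O(1)$ bits when $m$ is about $d^3(k+\log d)$, and the remaining cost is $\log m$.

\subsection{Application to the number of significant basis states}
Let $M_\epsilon(\psi,D)$ be the least number of basis states of $D$ that together carry probability at least $1-\epsilon$ in the state $\psi$.
For every code state $M_0\geq2^{d-1}$~\cite{BLLY}.
Once a constant amount of probability may be discarded, the growth becomes quadratic, and here the exponents of our two bounds agree.

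\begin{theorem}\label{thm:rank}
Let $k\geq1$ and $d\geq3$.
\begin{itemize}
\item[(a)] For every code with $k$ logical qubits and distance at least $d$, and every local basis $D$, some code state has $M_{1/4}(\psi,D)=\Omega(2^kd^2/\log^2d)$.
\item[(b)] For every $0<\epsilon<1$ there is such a code in which one fixed set of $O(2^kd^2/\epsilon)$ computational basis states carries probability at least $1-\epsilon$ in every code state.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{apx:rank}.

\subsection{Application to the Alice--Eve information game}
In the game of Ref.~\cite{Kelly}, Alice holds a mixed state $\rho$ and Eve tries to lower its entropy by single-qubit measurements whose outcomes are recorded.
For a mixed stabilizer state and a local Pauli basis, $C(\rho,D)+1$ measurements suffice (Theorem~2 there).
We can now treat all states $\rho=P/K$, whose coherence is $r$.

If a branch of Eve's measurements has Kraus operator $E$, the resulting state has, up to normalization, the nonzero spectrum of $PE^\dagger EP$.
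Its entropy is at most $k$, with equality exactly when $PE^\dagger EP$ is proportional to $P$.
Let $M$ be the least size of a set of qubits whose measurement in $D$ lowers the average entropy.
Then Eq.~\eqref{eq:KL} holds for all diagonal operators on fewer than $M$ qubits.
If $M\geq3$, Theorem~\ref{thm:lower} gives $r\geq\log(kM)-5\log\log(kM)-O(1)$.
In all cases, therefore,
\begin{equation}
    M=O\big(2^r(r+1)^5\big).
\end{equation}

Conversely, take the codes of Theorem~\ref{thm:upper} with $k=1$.
They have $r\leq(3/2+o(1))\log d$ by Lemma~\ref{lem:haar}, and fewer than $d$ single-qubit measurements leave the entropy unchanged on every branch.
Eve thus needs at least $2^{(2/3-o(1))r}$ measurements, even if she chooses sites and bases adaptively.
For a single copy of a non-stabilizer state, no bound linear in the coherence can hold, not even on average over the outcomes.

\section{Coherence requirements for stabilizer codes}\label{sec:stab}
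To compare the two classes of codes, we also need the optimal form of Eq.~\eqref{eq:kelly}.
Let $L(k,d)$ be the least length of a binary linear code of dimension $k$ and distance at least $d$.

\begin{theorem}\label{thm:stab}
Let $P$ be a stabilizer code with $k\geq1$ logical qubits and distance at least $d$.
\begin{itemize}
\item[(a)] In every local Pauli basis, $C_{PD}$ is attained on a stabilizer state, and
\begin{equation}
    C_{PD}=k+r\geq L(k,d).
\end{equation}
For all $k$ and $d$, some CSS code attains equality in the computational basis.
\item[(b)] In every local basis, every code state satisfies
\begin{equation}
    C(\psi,D)\geq-\log\max_x|\langle x|\psi\rangle|^2\geq\log\sum_{j=0}^{t}\binom kj .
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{apx:stab}.
The Griesmer bound~\cite{MS} turns part (a) into
\begin{equation}
    C_{PD}\geq\sum_{i=0}^{k-1}\lceil d/2^i\rceil\geq d+k-1 ,
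\end{equation}
which is Eq.~\eqref{eq:kelly} for $k=1$ and is strictly stronger for every $k>1$.
For $d\geq3$, the Hamming and Gilbert--Varshamov bounds give $L(k,d)-k=\Theta(d\log(2+k/d))$.
Part (b), together with the bound $d-1$ of Ref.~\cite{BLLY}, shows that every code state has geometric entanglement $\Omega(d\log(2+k/d))$.

For fixed $d$ and large $k$, the Hamming bound and BCH codes~\cite{MS} give $L(k,d)-k=t\log k+O_d(1)$.
A stabilizer code thus pays $\log k$ bits for each error that it corrects.
By Eq.~\eqref{eq:main}, a general code has to pay this amount only once.

\section{Discussion and Outlook}\label{sec:discussion}
We have shown that the least coherence needed to protect $k$ qubits at distance $d\geq3$ is $k+\Theta(\log(kd))$ for large $kd$.
The linear cost found in Ref.~\cite{Kelly} reflects the flat outcome distributions of stabilizer states.
For those states, the exponentially many amplitudes that every code needs all contribute to the entropy.
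A general code can make almost all of them very small.

\subsection{Generality}
Our results concern exact codes on qubits.
The lower bound holds in every local basis, while the codes of Theorem~\ref{thm:upper} have small coherence in one chosen basis.
These codes are long: their length is polynomial in $d$ but exponential in $k$.
We make no claim about efficient encoding or about thresholds for random noise.
The bounds of Refs.~\cite{BLLY,AN} show that some price of this kind has to be paid, since a family with sparse commuting checks, constant rate or linear distance has coherence $\Omega(d)$.

\subsection{Future directions}
We have not determined the coefficient of $\log d$ in Eq.~\eqref{eq:main}.
By Theorem~\ref{thm:rank}(b), a better lower bound would have to account for the entropy carried by rare outcomes.
It would also be useful to know the optimal coherence at a prescribed length $N$, and whether one code can have logarithmic coherence in both the $X$ and the $Z$ basis.

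\appendix

\section{Properties of the outcome distribution}\label{apx:tools}
Polynomials are real polynomials in the bits $x_1,\dots,x_N$.
In this appendix and the next, the code condition enters only through the following lemma, which uses Eq.~\eqref{eq:KL} only for diagonal operators.

\begin{lemma}\label{lem:test}
If $q$ has degree less than $d$ and is nonnegative on $\{0,1\}^N$, then for all $x$
\begin{equation}\label{eq:test}
    w(x)\,q(x)\leq\E q .
\end{equation}
If $f_1,\dots,f_j$ have degree at most $t$ and are orthonormal in $L^2(p)$, then for all $x$
\begin{equation}\label{eq:kernel}
    w(x)\sum_{a=1}^jf_a(x)^2\leq1 .
\end{equation}
\end{lemma}
\textit{Proof:}
The operator $Q=\sum_yq(y)\ket{y}\bra{y}$ is a sum of diagonal operators on fewer than $d$ qubits, and $Q\geq q(x)\ket{x}\bra{x}$.
Hence $(\E q)P=PQP\geq q(x)P\ket{x}\bra{x}P$.
Taking operator norms gives Eq.~\eqref{eq:test}.
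For Eq.~\eqref{eq:kernel}, fix $x$, put $\kappa=\sum_af_a(x)^2$ and take $q(y)=\big(\sum_af_a(x)f_a(y)\big)^2$.
This polynomial has degree at most $2t<d$, and $q(x)=\kappa^2$ and $\E q=\kappa$. $\square$

Eq.~\eqref{eq:kernel} with $p$ in place of $w$ is the familiar orthogonality bound used for variables with limited independence; see, for example, Ref.~\cite{GP}.
The code condition gains the factor $K$.
We use it to bound the spectrum of a moment matrix by the coherence.

\begin{lemma}\label{lem:spec}
Let $\phi=(\phi_1,\dots,\phi_n)$ be polynomials of degree at most $t$ with $\|\phi(x)\|^2\leq B$ on $\{0,1\}^N$.
Let $\beta_1\geq\dots\geq\beta_n$ be the eigenvalues of $\E[\phi\phi^T]$.
Then for every $j$,
\begin{equation}
    j\beta_j\log(j/2)\leq2Br .
\end{equation}
\end{lemma}
\textit{Proof:}
We may assume $j>2$ and $\beta_j>0$.
Let $v_1,\dots,v_j$ be orthonormal eigenvectors for $\beta_1,\dots,\beta_j$.
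The polynomials $f_a=v_a\cdot\phi/\sqrt{\beta_a}$ are orthonormal, and $\kappa=\sum_af_a^2$ satisfies $\E\kappa=j$ and $\kappa\leq B/\beta_j$.
The event $\kappa\geq j/2$ therefore has probability at least $j\beta_j/(2B)$.
On this event $\log(1/w)\geq\log(j/2)$ by Eq.~\eqref{eq:kernel}, and elsewhere $\log(1/w)\geq0$.
Now use Eq.~\eqref{eq:r}. $\square$

Finally, define $A_\lambda=\{x:w(x)\geq1/\lambda\}$.
Each string has probability at most $1/K$, so Eq.~\eqref{eq:r} gives
\begin{equation}\label{eq:count}
    r\geq\big(1-|A_\lambda|/K\big)\log\lambda\qquad(\lambda\geq1).
\end{equation}

\section{Proof of the coherence bound for arbitrary codes}\label{apx:lower}
We prove three estimates: one for small $k$, one for small $d$, and one for the case in which neither is small.
A \emph{subcube} of codimension $\ell$ is a set of strings obtained by fixing $\ell$ bits.

\subsection{Dependence on the distance}
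\begin{lemma}\label{lem:tree}
Let $s=\lfloor(t/\log(2t))^2\rfloor$, and suppose that $s\geq2$.
There is a set $Y$ of strings with $p(Y)\leq(1+s/t^2)/K$ such that $w(x)\leq2/s$ for all $x\notin Y$.
\end{lemma}
\textit{Proof:}
We first use the Chebyshev approximation of the AND function, as in Ref.~\cite{NS}.
Let $F$ be a subcube of codimension at most $s$, and let $u(y)\in\{0,\dots,s\}$ count the constraints of $F$ that $y$ violates.
With $T_t$ the Chebyshev polynomial, set
\begin{equation}
    q=\left(\frac{T_t\big(1+2(1-u)/s\big)}{T_t(1+2/s)}\right)^2 .
\end{equation}
We have $T_t(1+2/s)\geq\frac12(1+2/\sqrt s)^t\geq\frac12\,2^{t/\sqrt s}\geq t$, and $|T_t|\leq1$ on $[-1,1]$.
So $q=1$ on $F$ and $0\leq q\leq t^{-2}$ elsewhere.
Eq.~\eqref{eq:test} gives
\begin{equation}\label{eq:subcube}
    w(x)\leq p(F)+t^{-2}\qquad(x\in F).
\end{equation}

Now start from the whole cube, and split a subcube along a bit whenever both halves have probability greater than $1/s$.
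This ends with a partition into at most $s$ subcubes.
There were at most $s-1$ splits, so each part has codimension at most $s-1$.
For each part $F$ and each bit $i$ there is a value $a_i$ with $p(F\cap\{y_i\neq a_i\})\leq1/s$; for a bit fixed in $F$ we take its fixed value.
These values form a string $a^F\in F$.
Let $Y$ be the set of the strings $a^F$.

Summing Eq.~\eqref{eq:subcube} over the parts gives $\sum_Fw(a^F)\leq1+s/t^2$, which is the bound on $p(Y)$.
If $x\in F$ differs from $a^F$ in bit $i$, apply Eq.~\eqref{eq:subcube} to $F\cap\{y_i=x_i\}$.
This gives $w(x)\leq1/s+t^{-2}\leq2/s$. $\square$

The lemma implies $r\geq(1-p(Y))\log(s/2)$.
Since $(s/t^2)\log s=O(1)$, we obtain
\begin{equation}\label{eq:dbound}
    r\geq2(1-2^{-k})\log d-2\log\log d-O(1).
\end{equation}
For the finitely many $d\geq3$ with $s<2$, this holds because $r\geq0$.

\subsection{Dependence on the number of logical qubits}
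Here only polynomials of degree two are needed.
We count strings by the positions at which a predictor fails, a device from mistake-bound learning~\cite{Littlestone}.

\begin{lemma}\label{lem:predict}
Let $d\geq3$ and $\bar r=\max(r,1)$. Then $|A_\lambda|\leq2^{1+360\bar r\lambda}$ for all $\lambda\geq1$.
\end{lemma}
\textit{Proof:}
Order the bits greedily: the $i$th is a remaining bit with the largest $L^2(p)$ distance from the span of $1,x_1,\dots,x_{i-1}$.
Call this distance $\sigma_i$, so that $\sigma_1\geq\sigma_2\geq\cdots$.
Let $g_i(x_1,\dots,x_{i-1})$ be a best affine approximation to $x_i$.
The residuals $e_i=x_i-g_i$ are orthogonal and have norms $\sigma_i$.

Apply Lemma~\ref{lem:spec} to $\phi_i=x_i-\E x_i$ for $i\leq n$, with $B=n$.
We claim that
\begin{equation}
    \beta_j\leq\frac{6n\bar r}{j\log(2j)}\qquad(1\leq j\leq n).
\end{equation}
For $j\geq4$ this follows from the lemma, because $\log(j/2)\geq\frac13\log(2j)$.
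For $j\leq3$ it follows from the trace bound $j\beta_j\leq n/4$.

The determinant of this covariance matrix is $\prod_j\beta_j=\prod_{i\leq n}\sigma_i^2\geq\sigma_n^{2n}$.
For integers $1\leq j\leq n$ we have $\log(2j)\geq(j/n)\log(2n)$, and also $(n!)^{1/n}\geq n/e$.
Hence, for every $n\leq N$,
\begin{equation}\label{eq:sigma}
    \sigma_n^2\leq\frac{6n^2\bar r}{(n!)^{2/n}\log(2n)}\leq\frac{45\,\bar r}{\log(2n)} .
\end{equation}

Predict that $x_i=1$ if $g_i\geq1/2$, and that $x_i=0$ otherwise.
Let $W(x)$ be the set of positions at which the prediction is wrong.
The string $x$ can be rebuilt bit by bit from $W(x)$.
Let $x\in A_\lambda$ and $i\in W(x)$.
Then $|e_i(x)|\geq1/2$, and so $\sigma_i>0$ because $p(x)>0$.
Apply Eq.~\eqref{eq:kernel} to the functions $e_i/\sigma_i$ with $\sigma_i>0$, and then use Eq.~\eqref{eq:sigma}:
\begin{equation}
    \lambda\geq\sum_{i\in W(x)}\frac1{4\sigma_i^2}\geq\frac1{180\bar r}\sum_{i\in W(x)}\log(2i).
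\end{equation}
Since the sets $W(x)$ are distinct,
\begin{equation}
    |A_\lambda|\,2^{-360\bar r\lambda}\leq\sum_{W}\prod_{i\in W}(2i)^{-2}\leq\prod_{i\geq1}\Big(1+\frac1{4i^2}\Big)\leq e^{\pi^2/24}<2 .\qquad\square
\end{equation}

Take $\lambda=k/(720\bar r)$.
If $\lambda\geq1$, the lemma and Eq.~\eqref{eq:count} give $r\geq\log\lambda-2^{1-k/2}\log k$.
If $\lambda<1$, then $r\geq\log\lambda$ trivially.
In both cases
\begin{equation}\label{eq:kbound}
    r\geq\log k-\log\bar r-O(1).
\end{equation}

\subsection{Joint dependence}
\begin{lemma}\label{lem:joint}
There is an absolute constant $c_1$ such that, if $d\geq3$, $\lambda\geq2$ and $1+\log\lambda<d$, then
\begin{equation}
    |A_\lambda|\leq\lambda^{c_1(\log d+\lambda r/d^2)} .
\end{equation}
\end{lemma}
\textit{Proof:}
Let $\tau=2t-1$, so that $d/4\leq\tau\leq d$.
Let $n$ be the least power of two with
\begin{equation}\label{eq:n}
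    n\geq\tau^2\quad\text{and}\quad\log n>2+32\lambda r/\tau^2 ,
\end{equation}
and put $\delta=1/(2n^2)$.
Since $\log(1/\delta)=O(\log d+\lambda r/d^2)$, it suffices to prove $|A_\lambda|<2\delta^{-\log\lambda}$.
Suppose that this fails.

\emph{Step 1: a subset on which every bit is almost constant.}
This step follows the extraction of good sets in Ref.~\cite{MSh}.
Start with $F=\{0,1\}^N$.
While some bit splits $F$ into halves that each contain at least $\delta|A_\lambda\cap F|$ strings of $A_\lambda$, replace $F$ by a half whose probability is at most $p(F)/2$.
After $\ell$ steps, $F$ has codimension $\ell$ and probability at most $2^{-\ell}$, and it contains at least $\delta^\ell|A_\lambda|>0$ strings of $A_\lambda$.
If $\ell<d$, Eq.~\eqref{eq:test} for the indicator of $F$ gives $1/\lambda\leq2^{-\ell}$.
Because $1+\log\lambda<d$, step number $\lfloor\log\lambda\rfloor+1$ cannot occur.

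The final set $A'=A_\lambda\cap F$ therefore has at least two strings.
After exchanging the labels $0$ and $1$ on some sites, every bit equals $1$ on fewer than $\delta|A'|$ of them.

\emph{Step 2: an identity submatrix.}
Let $A''=A'\setminus\{0^N\}$, so that $|A''|\geq|A'|/2$.
For each $x\in A''$ fix a position $i(x)$ at which $x$ has a $1$.
Draw $x^1,\dots,x^n$ independently and uniformly from $A''$, and put $i_a=i(x^a)$.
For $a\neq b$, the probability that $x^b_{i_a}=1$ is less than $2\delta=n^{-2}$.
By the union bound there is a choice for which $x^b_{i_a}=1$ exactly when $a=b$.
Fix such a choice.

\emph{Step 3: a moment matrix with too many large eigenvalues.}
Let $u(y)=\sum_{a=1}^ny_{i_a}$.
For $u=n\sin^2\vartheta$ with $0\leq\vartheta\leq\pi/2$, define
\begin{equation}
    g(u)=\frac{\sin(\tau\vartheta)}{\tau\sin\vartheta} .
\end{equation}
Since $\tau$ is odd, $g$ is a polynomial in $u$ of degree $t-1$.
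The polynomials $\phi_a(y)=y_{i_a}\,g(u(y))$ have degree at most $t$, and
\begin{equation}
    \|\phi\|^2=u\,g(u)^2\leq n/\tau^2 .
\end{equation}
At $u=1$ we have $\vartheta\leq\pi/(2\sqrt n)\leq\pi/(2\tau)$, so $g(1)\geq2/\pi>1/2$.

Let $\Sigma=\E[\phi\phi^T]$.
The vector $\phi(x^a)$ is $g(1)$ times the $a$th unit vector.
Eq.~\eqref{eq:test} for $q=(v\cdot\phi)^2$ at the string $x^a\in A_\lambda$ therefore gives
\begin{equation}
    v^T\Sigma v\geq\frac{v_a^2}{4\lambda}\qquad\text{for all }v\in\mathbb R^n\text{ and all }a .
\end{equation}
So $\Sigma$ is invertible, and taking $v$ to be the $a$th column of $\Sigma^{-1}$ gives $(\Sigma^{-1})_{aa}\leq4\lambda$.
Thus $\operatorname{Tr}\Sigma^{-1}\leq4\lambda n$, which implies $\beta_{n/2}\geq1/(8\lambda)$.
Lemma~\ref{lem:spec} with $j=n/2$ and $B=n/\tau^2$ now yields $\log(n/4)\leq32\lambda r/\tau^2$.
This contradicts Eq.~\eqref{eq:n}. $\square$

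\subsection{Proof of Theorem~\ref{thm:lower}}
The first inequality in Eq.~\eqref{eq:lower} is Lemma~\ref{lem:haar}.
For the second, let $\Lambda=\log(kd)$.
We may assume that $\Lambda$ exceeds any fixed constant, since $r\geq0$.
We may also assume that $r\leq2\Lambda$, since otherwise there is nothing to prove.

If $k\leq\Lambda^3$, then $\log k\leq3\log\Lambda$, and the claim follows from Eq.~\eqref{eq:dbound}.

If $d\leq3\Lambda$, then $2\log d\leq2\log\Lambda+O(1)$, and the claim follows from Eq.~\eqref{eq:kbound} and $\bar r\leq2\Lambda$.

In the remaining case, $k>\Lambda^3$ and $d>3\Lambda$.
Take $\lambda=kd^2/\Lambda^3$.
Then $\lambda\geq2$ and $1+\log\lambda\leq1+2\Lambda<d$, so Lemma~\ref{lem:joint} applies.
It bounds $|A_\lambda|$ by two to the power
\begin{equation}
    2c_1\Lambda\big(\Lambda+2k/\Lambda^2\big)\leq6c_1k/\Lambda\leq k/2 .
\end{equation}
Eq.~\eqref{eq:count} then gives $r\geq\log\lambda-2\Lambda\,2^{-k/2}=\log k+2\log d-3\log\Lambda-O(1)$. $\square$

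\section{Construction of codes with logarithmic coherence}\label{apx:upper}
For a set $S$ of positions write $x_S=\prod_{i\in S}x_i$.
For a measure $\mu$ on strings, $\mu[x_S]$ denotes the integral of $x_S$.
We say that measures \emph{match} if these moments agree for all $|S|<d$.

\subsection{From distributions to codes}
The following lemma is an instance of the method of Ref.~\cite{MO}, with a repetition code as the underlying classical code.

\begin{lemma}\label{lem:lift}
Let $p_0,\dots,p_{K-1}$ be matching distributions on $\{0,1\}^n$ with disjoint supports.
The states $\ket{\psi_j}=\sum_x\sqrt{p_j(x)}\,\ket{x}^{\otimes d}$ are an orthonormal basis of a code of distance at least $d$ on $nd$ qubits.
In the computational basis, $C_{PD}\leq k+\max_jH(p_j)$.
\end{lemma}
\textit{Proof:}
Let $E$ act on fewer than $d$ qubits.
For $x\neq y$ the states $\ket{x}^{\otimes d}$ and $\ket{y}^{\otimes d}$ differ on at least $d$ qubits, so $E$ has no matrix element between them.
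The diagonal element at $x$ depends on fewer than $d$ bits of $x$, and so is a linear combination of monomials $x_S$ with $|S|<d$.
Hence $\bra{\psi_i}E\ket{\psi_j}$ vanishes for $i\neq j$, and $\bra{\psi_j}E\ket{\psi_j}$ does not depend on $j$.
This is Eq.~\eqref{eq:KL}.

Because the supports are disjoint, the state $\sum_ja_j\ket{\psi_j}$ has outcome distribution $\sum_j|a_j|^2p_j$.
Its entropy is at most $k+\max_jH(p_j)$. $\square$

\subsection{Hiding a single excitation}
Fix $m\geq1$ and a prime $T$ with $d^2<T\leq2d^2$, which exists by Bertrand's postulate.
Our strings consist of two registers.
The \emph{data} register has blocks $B_1,\dots,B_{K-1}$ of $m$ bits each, and we put $B_0=\emptyset$.
The \emph{tag} register has $k$ groups of $d$ segments.
Each segment has $T$ bits and is read as a subset of $\mathbb Z_T$.
The total length is $n=(K-1)m+kdT$.

Let $\alpha_0$ be the point mass at $0^n$.
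For $j\geq1$, let $\alpha_j$ be uniform on the $m$ strings of Hamming weight one whose $1$ lies in $B_j$.

\begin{lemma}\label{lem:hide}
There are a number $0<\gamma\leq14d^2/m$ and distributions $\nu_0,\dots,\nu_{K-1}$, each supported on at most $n^d$ strings, such that the distributions
\begin{equation}\label{eq:pj}
    p_j=\frac{\alpha_j+\gamma\nu_j}{1+\gamma}
\end{equation}
match and have disjoint supports.
\end{lemma}
\textit{Proof:}
\emph{Step 1: interpolation.}
We interpolate at the squares, as in the dual polynomial for the OR function~\cite{Spalek}.
Let $\theta_\ell=\ell^2/T\in(0,1)$ for $\ell=1,\dots,d$.
If $G$ is a polynomial of degree at most $d$ with $G(0)=0$, Lagrange interpolation of $G(\theta)/\theta$ gives
\begin{equation}\label{eq:lagrange}
    G'(0)=\sum_{\ell=1}^dc_\ell G(\theta_\ell),\qquad
    c_\ell=\frac T{\ell^2}\prod_{a\neq\ell}\frac{a^2}{a^2-\ell^2}
    =(-1)^{\ell-1}\frac{2T}{\ell^2}\,\frac{(d!)^2}{(d-\ell)!\,(d+\ell)!} .
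\end{equation}
The last fraction is at most $1$.
Hence $\Gamma=\sum_\ell|c_\ell|\leq\pi^2T/3\leq7d^2$.
We set $\gamma=2\Gamma/m$.

\emph{Step 2: matching the moments.}
For $y=(y_0,\dots,y_{K-1})\in\{0,1\}^K$ and $1\leq\ell\leq d$, define a distribution $\mu_{\ell,y}$ as follows.
Each data bit in $B_b$ equals $1$ with probability $\theta_\ell y_b$.
Each tag segment is a uniformly random subset of size $\ell^2=\theta_\ell T$.
All these choices are independent.

Let $|S|<d$.
Write $b(i)$ for the block of a data bit $i$, and $s_h$ for the number of positions of $S$ in segment $h$.
Then $\mu_{\ell,y}[x_S]=R_{S,y}(\theta_\ell)$, where
\begin{equation}
    R_{S,y}(\theta)=\prod_{i\in S\cap\mathrm{data}}\theta y_{b(i)}\;\prod_h\prod_{a=0}^{s_h-1}\frac{\theta T-a}{T-a}
\end{equation}
has degree at most $|S|$.
Put $G_{j,S}(\theta)=2^{-K}\sum_y(2y_j-1)R_{S,y}(\theta)$.
There are three cases.
\begin{itemize}
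\item If $S$ contains no data bit, then $R_{S,y}$ does not depend on $y$, and $G_{j,S}=0$.
\item If $S$ contains a data bit and $|S|\geq2$, then $\theta^2$ divides $G_{j,S}$.
\item If $S$ is a single data bit $i$, then $G_{j,S}=\theta/2$ when $i\in B_j$, and $G_{j,S}=0$ otherwise.
\end{itemize}
In every case $G_{j,S}(0)=0$ and
\begin{equation}\label{eq:deriv}
    \frac2m\,G_{j,S}'(0)=\alpha_j[x_S]-\alpha_0[x_S].
\end{equation}

Now define the probability distributions
\begin{equation}
    \mu=\sum_{\ell,y}\frac{|c_\ell|}{2^K\Gamma}\,\mu_{\ell,y},\qquad
    \mu_j=\sum_{\ell,y}\frac{|c_\ell|-c_\ell(2y_j-1)}{2^K\Gamma}\,\mu_{\ell,y} .
\end{equation}
In both sums the coefficients are nonnegative and add up to one.
By Eq.~\eqref{eq:lagrange}, $\mu_j[x_S]=\mu[x_S]-G_{j,S}'(0)/\Gamma$.
Together with Eq.~\eqref{eq:deriv}, this shows that $\alpha_j+\gamma\mu_j$ matches $\alpha_0+\gamma\mu$, which does not depend on $j$.

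\emph{Step 3: separating the supports.}
Under $\mu_{\ell,y}$ the sum of the elements of a segment is uniform in $\mathbb Z_T$.
Indeed, a cyclic shift preserves the distribution and adds $\ell^2$ to the sum, and $\ell^2$ is nonzero modulo the prime $T$.
Let $\mathcal E_j$ be the event that, for each $a=1,\dots,k$, the $d$ segment sums of group $a$ add up modulo $T$ to the $a$th binary digit of $j$.

Under every $\mu_{\ell,y}$ this event has probability $T^{-k}$.
It is also independent of any $d-1$ bits, because such bits miss at least one segment of every group.
So $\mu_j$ conditioned on $\mathcal E_j$ matches $\mu_j$.
Every string in the support of the conditioned distribution has a nonzero tag, and this tag determines $j$.
These supports are therefore disjoint from each other and from the supports of all the $\alpha_i$.

\emph{Step 4: reducing the supports.}
As in the construction of small sample spaces~\cite{KM}, apply Carath\'eodory's theorem to the vector of moments with $1\leq|S|<d$.
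It gives a distribution $\nu_j$ that matches the conditioned $\mu_j$ and is supported on at most $\sum_{s<d}\binom ns\leq n^d$ strings of its support.
These $\nu_j$ have all the required properties. $\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
Take $m=d^3\lceil k+\log d\rceil$.
Then $n\leq(K+1)m$ and $\log n=O(k+\log d)$, so $\gamma H(\nu_j)\leq\gamma d\log n=O(1)$.
Eq.~\eqref{eq:pj} gives $H(p_j)\leq1+H(\alpha_j)+\gamma H(\nu_j)$, and hence
\begin{equation}\label{eq:entropies}
    H(p_0)=O(1),\qquad H(p_j)\leq\log m+O(1)\quad(j\geq1).
\end{equation}
Moreover, $\log m\leq3\log d+\log k+\log\log d+O(1)$.
If $K\geq\log d$, then $3\log d\leq3(1-1/K)\log d+3$, and Lemma~\ref{lem:lift} proves the theorem.

If $K<\log d$, we share the small entropy of $p_0$ among all logical states.
Identify the labels $j$ with $k$-bit strings.
Let $\tilde p_j$ be the distribution of the pair $(z,x)$, where $z$ is a uniform $k$-bit string and $x$ is drawn from $p_{j\oplus z}$.
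These distributions again match and have disjoint supports.
By Eq.~\eqref{eq:entropies},
\begin{equation}
    H(\tilde p_j)=k+\frac1K\sum_iH(p_i)\leq\log\log d+(1-1/K)\log m+O(1).
\end{equation}
Lemma~\ref{lem:lift} again gives the stated bound.
In both cases $N\leq d(n+k)=O(2^kd^4(k+\log d))$. $\square$

\section{Proof of the bounds on the number of significant basis states}\label{apx:rank}
\textit{Proof of Theorem~\ref{thm:rank}:}
For part (b), take $m=\lceil14d^2/\epsilon\rceil$ in Lemma~\ref{lem:hide} and apply Lemma~\ref{lem:lift}.
The supports of the $\alpha_j$ contain $(K-1)m+1$ strings in total.
Every mixture of the $p_j$ gives these strings probability $1/(1+\gamma)\geq1-\epsilon$.

For part (a), let $M$ be the maximum of $M_{1/4}(\psi,D)$ over code states.
For any set $Y$ and any code state, the Cauchy--Schwarz inequality gives
\begin{equation}
    \frac34\leq\sum_{x\in Y}|\langle x|\psi\rangle|^2+\Big(M\sum_{x\notin Y}|\langle x|\psi\rangle|^4\Big)^{1/2}.
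\end{equation}
Suppose that $w\leq\omega$ outside $Y$, so that $\sum_{x\notin Y}w(x)^2\leq\omega K$.
Average over a Haar random code state, using Eq.~\eqref{eq:haar} and the concavity of the square root:
\begin{equation}
    \frac34\leq p(Y)+\sqrt{2M\omega/K}.
\end{equation}
For all sufficiently large $d$, Lemma~\ref{lem:tree} provides $Y$ with $p(Y)\leq5/8$ and $\omega=2/s$.
Then $M\geq sK/256=\Omega(Kd^2/\log^2d)$.
For the remaining finitely many $d$, take $Y=\emptyset$ and $\omega=1$, which gives $M\geq9K/32$. $\square$

\section{Proof of the coherence bound for stabilizer codes}\label{apx:stab}
\textit{Proof of Theorem~\ref{thm:stab}:}
Let $\mathcal S$ be the stabilizer group, so that $P=2^{k-N}\sum_{g\in\mathcal S}g$.

(a) After single-qubit Clifford gates we may take $D$ to be the $Z$ basis.
Let the diagonal subgroup of $\mathcal S$ have order $2^{N-m}$.
The strings that it stabilizes form a coset $V$ of an $m$-dimensional subspace $V_0\subseteq\F_2^N$.
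We have $w=2^{k-m}$ on $V$ and $w=0$ elsewhere.
Hence $r=m-k$, and every code state has coherence at most $m$.

We next recall Cleve's classical code~\cite{Cleve}.
The $X$ parts of the elements of $\mathcal S$ form a space $U$ of dimension $(N-k)-(N-m)=m-k$.
Since $\mathcal S$ is abelian, $U\subseteq V_0$.
Choose a set $I$ of $m$ coordinates onto which $V_0$ projects bijectively.
The vectors $z$ supported on $I$ and orthogonal to $U$ form a linear code of length $m$ and dimension $k$.
For a nonzero $z$ in this code, $Z^z$ commutes with $\mathcal S$ and is not constant on $V$.
It is therefore a nontrivial logical operator, and $z$ has weight at least $d$.
Thus $m\geq L(k,d)$.

A basis of this linear code gives $k$ independent diagonal logical operators $\bar Z_1,\dots,\bar Z_k$.
Complete them to a logical Pauli basis with operators $\bar X_1,\dots,\bar X_k$, and consider the state stabilized by $\mathcal S$ and all the $\bar X_a$.
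An element of its stabilizer group outside $\mathcal S$ anticommutes with some $\bar Z_a$, and so is not diagonal.
The outcome distribution of this state is therefore uniform on $V$.
Hence $C_{PD}=m=k+r$, and the maximum is attained on a stabilizer state.

For equality, let $G$ be a generator matrix of a linear code of length $L=L(k,d)$, dimension $k$ and distance at least $d$.
For $j\in\F_2^k$ let $p_j$ be uniform on $\{x\in\F_2^L:Gx=j\}$.
A character $(-1)^{z\cdot x}$ has mean zero under $p_j$ unless $z$ is a codeword, so the $p_j$ match.
Lemma~\ref{lem:lift} gives a code of distance at least $d$ with $C_{PD}\leq k+(L-k)=L$.
It is a CSS code: its checks are the operators $ZZ$ between copies of the same bit, and $(X^u)^{\otimes d}$ for $u\in\ker G$.

(b) Put the binary check matrix of $\mathcal S$ in echelon form.
Its $N-k$ pivot columns belong to at most $N-k$ qubits, and every nonidentity element of $\mathcal S$ acts on at least one of them.
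So some set $J$ of $k$ qubits supports no nonidentity stabilizer, and $P/K$ is maximally mixed on $J$.
In any local basis, the bits in $J$ are then uniform under $p$.
The functions $\prod_{i\in S}(1-2x_i)$ with $S\subseteq J$ and $|S|\leq t$ are orthonormal and take the values $\pm1$.
Eq.~\eqref{eq:kernel} gives
\begin{equation}
    |\langle x|\psi\rangle|^2\leq w(x)\leq\Big[\sum_{j=0}^t\binom kj\Big]^{-1}
\end{equation}
for every code state and every $x$.
Finally, the Shannon entropy of a distribution is at least its min-entropy. $\square$

\begin{thebibliography}{99}
\bibitem{BCP} T.~Baumgratz, M.~Cramer, and M.~B.~Plenio, ``Quantifying coherence,'' Phys. Rev. Lett. \textbf{113}, 140401 (2014).
\bibitem{Kelly} S.~P.~Kelly, U.~Poschinger, F.~Schmidt-Kaler, M.~P.~A.~Fisher, and J.~Marino, ``Coherence requirements for quantum communication from hybrid circuit dynamics,'' arXiv:2210.11547.
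\bibitem{BLLY} S.~Bravyi, D.~Lee, Z.~Li, and B.~Yoshida, ``How much entanglement is needed for quantum error correction?'' arXiv:2405.01332.
\bibitem{AN} A.~Anshu and C.~Nirkhe, ``Circuit lower bounds for low-energy states of quantum code Hamiltonians,'' arXiv:2011.02044.
\bibitem{SK} O.~Shaya and Z.~Baghali Khanian, ``Quantum capacity with incoherent codes,'' arXiv:2611.32514.
\bibitem{MO} R.~Movassagh and Y.~Ouyang, ``Constructing quantum codes from any classical code and their embedding in ground space of local Hamiltonians,'' arXiv:2012.01453.
\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson, ``Bounded indistinguishability and the complexity of recovering secrets,'' in \emph{Advances in Cryptology, CRYPTO 2016}.
\bibitem{Cleve} R.~Cleve, ``Quantum stabilizer codes and classical linear codes,'' arXiv:quant-ph/9612048.
\bibitem{KL} E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,'' Phys. Rev. A \textbf{55}, 900 (1997).
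\bibitem{MS} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of Error-Correcting Codes} (North-Holland, Amsterdam, 1977).
\bibitem{GP} D.~Gavinsky and P.~Pudl\'ak, ``On the joint entropy of $d$-wise-independent variables,'' Comment. Math. Univ. Carolin. \textbf{57}, 333 (2016).
\bibitem{NS} N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real polynomials,'' Comput. Complexity \textbf{4}, 301 (1994).
\bibitem{Littlestone} N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' Mach. Learn. \textbf{2}, 285 (1988).
\bibitem{MSh} M.~Malliaris and S.~Shelah, ``Regularity lemmas for stable graphs,'' Trans. Amer. Math. Soc. \textbf{366}, 1551 (2014).
\bibitem{Spalek} R.~\v{S}palek, ``A dual polynomial for OR,'' arXiv:0803.4516.
\bibitem{KM} D.~Koller and N.~Megiddo, ``Constructing small sample spaces satisfying given constraints,'' SIAM J. Discrete Math. \textbf{7}, 260 (1994).
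\end{thebibliography}

\end{document}
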